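# A sharp factor of two in permutation lower bounds for the number of false null hypotheses

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Meinshausen & Bühlmann (2005) estimate the number $m_1$ of false null hypotheses with a bounding function whose shape and height are both chosen from permutations of the same data. Their coverage argument is incomplete, and later methods fix the shape in advance. We ask by how much the original estimator can overshoot. For all tests, sample sizes and dependence structures, it is a lower confidence bound for $2m_1$. The factor two is attained with probability arbitrarily close to one, even for Wilcoxon tests. For these tests the overshoot is nevertheless an asymptotically negligible fraction of all hypotheses, uniformly over their number and dependence. We also give a corrected estimator with finite-sample coverage, which can detect every false null hypothesis where a fixed shape detects none.

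*Some key words*: Bounding function; Multiple testing; Number of false null hypotheses; Permutation test; Wilcoxon test.

## 1 INTRODUCTION

Suppose that $m$ variables are tested for association with a class label and that $m_1$ of the null hypotheses are false. Meinshausen & Bühlmann (2005) count the rejections at every threshold and compare these counts with their pointwise quantiles under permutation. The order of the quantiles is raised until fewer than a proportion $\alpha$ of the permuted curves cross them. The largest excess of the observed curve is the estimator $\hat m_1$, for which it is asserted that

$$\mathrm{pr}(\hat m_1\le m_1)\ge 1-\alpha. \tag{1.1}$$

The attraction is that the data decide at which thresholds the bound is tight. The difficulty is that the false null variables take part in this decision. They carry information about the true labels, so the observed labelling cannot be treated as a random permutation once the bounding function is given.

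We ask what $\hat m_1$ does bound. The answer is

$$\mathrm{pr}(\hat m_1\le 2m_1)\ge 1-\alpha. \tag{1.2}$$

With any constant below two, the worst-case coverage is zero at every nominal level. This remains so for two-sample Wilcoxon tests, with all permutations used and with false null variables that are location shifts independent of the true ones. Thus lowering $\alpha$ by a fixed factor cannot restore (1.1), whereas halving the estimate does. We then show that, for Wilcoxon tests in large samples, the factor matters only when $m_1/m$ is small. Finally, we refine the halved estimator so that it loses nothing asymptotically against fixed alternatives.

Meinshausen (2006) used the same construction to bound false discovery proportions. Blanchard et al. (2017) pointed out the gap in that argument, while reporting simulations consistent with nominal coverage. They and Hemerik et al. (2019) proved validity for families of bounding functions chosen independently of the data, and Blain et al. (2022) learn such a family from training data. Closed testing (Goeman & Solari, 2011) also restores validity, but in general requires a separate calibration for every subset of variables. To our knowledge, (1.2) is the first finite-sample guarantee for the original estimator when $m_1>0$.

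## 2 METHODS

### 2.1 *Setting and notation*

The labels $y_1,\ldots,y_n$ are fixed. The data matrix has independent rows in $\mathbb R^m$, and the law of row $i$ is determined by $y_i$. Let $\mathcal N$ be a largest set of components whose joint law does not depend on the label, and put $m_1=m-|\mathcal N|$. The $p$-value $P_k$ is a function of the labels and of column $k$.

Let $\pi$ be a uniformly distributed permutation of the rows, and let $P_k^\pi$ be the resulting $p$-values. We write $\mathrm{pr}_\pi$ for probability over $\pi$ with the data held fixed. For $\gamma\in[0,1]$, put

$$R(\gamma)=\sum_{k=1}^m1\{P_k\le\gamma\},\qquad V(\gamma)=\sum_{k\in\mathcal N}1\{P_k\le\gamma\},$$

$$V^\pi(\gamma)=\sum_{k=1}^m1\{P_k^\pi\le\gamma\},\qquad V_0^\pi(\gamma)=\sum_{k\in\mathcal N}1\{P_k^\pi\le\gamma\}.$$

The $\beta$-quantile of a variable $Y$ is the smallest $v$ with $\mathrm{pr}(Y\le v)\ge\beta$. Let $Q^\beta(\gamma)$ and $Q_0^\beta(\gamma)$ be the $\beta$-quantiles of $V^\pi(\gamma)$ and $V_0^\pi(\gamma)$ under $\mathrm{pr}_\pi$. Call a function $G$ *calibrated* if

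$$\mathrm{pr}_\pi\{V^\pi(\gamma)>G(\gamma)\text{ for some }\gamma\}<\alpha .$$

Let $\hat\beta$ be the smallest multiple of $1/n!$ in $[1-\alpha,1]$ for which $Q^{\hat\beta}$ is calibrated. The estimator of Meinshausen & Bühlmann (2005, §2.5) is

$$\hat m_1=\sup_\gamma\{R(\gamma)-Q^{\hat\beta}(\gamma)\}.$$

### 2.2 *A simple example*

An example with artificial tests shows the mechanism. Take $n>1/\alpha$ individuals, exactly one of whom is a case. All true null components equal the same continuous variable, and $r$ is the rank of the case in that variable.

Fix $1/n<\gamma_1<\cdots<\gamma_{2n}<1$, and index the true null hypotheses by $(i,j)\in\{1,\ldots,n\}^2$. The $p$-value of $(i,j)$ is $1$ unless $r=i$. If $r=i$, it is $\gamma_{2j-1}$ for $j=i$ and $\gamma_{2j}$ for $j\ne i$. These $p$-values are valid, and

$$V(\gamma_{2j-1})=j-1+1\{r=j\},\qquad V(\gamma_{2j})=j.$$

A false null component equals the label. Its $p$-value is $1/n$ if the case has value one, and $1$ otherwise. Use $a\ge1$ copies of it and $b\le a$ copies of every true null component.

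There are $n$ equally likely permuted curves. For $1/n\le\gamma<1$, the observed curve gains $a$ over each other curve from the false null components and loses at most $b$ from the true ones. It is therefore maximal everywhere, and no other curve exceeds the second largest value, $Q^{1-1/n}$. Hence $\hat\beta\le1-1/n$.

At $\gamma_{2r-1}$ the observed curve exceeds all others by $a+b$, and no two curves ever differ by more. Thus, with probability one,

$$m_1=a,\qquad \hat m_1=a+b. \tag{2.1}$$

The false null components hide the null fluctuations at every threshold except the one where those fluctuations favour the observed labels.

### 2.3 *Confidence interval*

The example is extremal. To prove this we use the usual invariance argument, as in Blanchard et al. (2017) and Hemerik et al. (2019), but apply it to a family of functions that cannot be computed from the data.

**Lemma 1.** *Let $H^\beta(\gamma)$ be nondecreasing in $\beta$, where $\beta$ ranges over a finite set. Suppose that these functions depend on the data only through the columns in $\mathcal N$ and are unchanged by row permutations. Let $\beta^*$ be the smallest index with*

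$$\mathrm{pr}_\pi\{V_0^\pi(\gamma)>H^\beta(\gamma)\text{ for some }\gamma\}<\alpha,$$

*or $\infty$ if there is none. Then $\beta^*$ is also a permutation-invariant function of the columns in $\mathcal N$, and*

$$\mathrm{pr}\{\beta^*<\infty,\ V(\gamma)>H^{\beta^*}(\gamma)\text{ for some }\gamma\}<\alpha.$$

*Proof.* Permuting the rows leaves the conditional law of $V_0^\pi$ unchanged, which gives the first claim. The rows restricted to $\mathcal N$ are exchangeable. We may therefore replace $V$ by $V_0^\pi$ in the last display, and then condition on the data. ∎

**Theorem 1.** *For any tests and any distribution, with probability at least $1-\alpha$,*

$$V(\gamma)\le Q^{\hat\beta}(\gamma)+m_1\quad\text{for all }\gamma. \tag{2.2}$$

*Consequently $[\lceil\hat m_1/2\rceil,m]$ is a $1-\alpha$ confidence interval for $m_1$. Conversely, if a function $\phi$ satisfies $\mathrm{pr}\{\phi(\hat m_1)\le m_1\}>0$ in every problem with valid $p$-values, then $\phi(l)\le\lceil l/2\rceil$ for every integer $l\ge1$.*

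*Proof.* Since $V_0^\pi\le V^\pi\le V_0^\pi+m_1$, we have $Q_0^\beta\le Q^\beta\le Q_0^\beta+m_1$. Apply Lemma 1 to $H^\beta=Q_0^\beta+m_1$.

Whenever $V^\pi\le Q^{\hat\beta}$, we also have $V_0^\pi\le H^{\hat\beta}$, so $\beta^*\le\hat\beta$. With probability at least $1-\alpha$, therefore,

$$V\le H^{\beta^*}\le H^{\hat\beta}\le Q^{\hat\beta}+m_1 .$$

As $R\le V+m_1$, this implies $\hat m_1\le2m_1$. For the converse, take $a=\lceil l/2\rceil$ and $b=\lfloor l/2\rfloor$ in (2.1). ∎

The coverage statement also holds if $\mathrm{pr}_\pi$ is replaced by an average over the identity and finitely many independent uniform permutations. The permuted null matrices are then exchangeable, and $H^\beta$ and $\beta^*$ are symmetric functions of them, so the same proof applies.

### 2.4 *Sharpness for the Wilcoxon test*

One might expect a better constant for a standard test. Rank sums have a rigid form, and independent rows cannot be arranged to suit the sample. The constant is nevertheless the same.

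**Theorem 2.** *Let $\alpha,\epsilon\in(0,1)$, and use either the one-sided or the two-sided Wilcoxon test. For every sufficiently large $n$ divisible by four, there is a two-sample problem with equal group sizes, continuous marginal distributions and $m_1\ge1$ in which*

$$\mathrm{pr}(\hat m_1\ge2m_1)\ge1-\epsilon .$$

*Its false null components are location shifts and are independent of its true null components.*

*For the one-sided test, there is also a problem in which every component is unshifted or shifted away from the alternative, and yet $\mathrm{pr}(\hat m_1>0)\ge1-\epsilon$.*

This and the remaining theorems are proved in the Appendix. The main step is to prescribe the permutation distribution of the rejection count exactly, threshold by threshold, through the dependence between components. The construction needs an enormous $m$ and describes a worst case.

The last assertion concerns the extension to composite null hypotheses in Meinshausen & Bühlmann (2005, §2.8). If shifts in the wrong direction count as true null hypotheses, no constant factor restores coverage.

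### 2.5 *The proportion of false null hypotheses*

Measured against $m$ rather than $m_1$, the overshoot disappears in large samples.

**Theorem 3.** *Fix $\epsilon,\tau>0$. For one-sided or two-sided Wilcoxon tests,*

$$\limsup_{n\to\infty}\ \sup\ \mathrm{pr}\Big[\sup_\gamma\{V(\gamma)-Q^{\hat\beta}(\gamma)\}>\epsilon m\Big]\le\alpha .$$

*The outer supremum is over all $m$, all group sizes $n_0,n_1\ge\tau n$, and all distributions with continuous marginals. In particular, $\mathrm{pr}(\hat m_1\le m_1+\epsilon m)\ge1-\alpha-o(1)$ uniformly.*

There is no restriction on the dependence or on the growth of $m$. If $m_1/m$ is bounded away from zero, the constant in (1.2) can thus be replaced asymptotically by any number above one.

### 2.6 *A refined bound and its asymptotic power*

Suppose that

$$\mathrm{pr}_\pi(P_k^\pi\le\gamma)\le\gamma\quad\text{for all }k\text{ and }\gamma, \tag{2.3}$$

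as holds for permutation $p$-values. At small thresholds the false null components then affect few permutations. Put $\rho(\gamma,\eta)=\min(1,\gamma/\eta)$, with $\rho(\gamma,0)=1$, and define

$$\tilde m_1=\left\lceil\ \sup_{\gamma}\ \sup_{0\le\eta\le1-\hat\beta}\ \frac{R(\gamma)-Q^{\hat\beta+\eta}(\gamma)}{1+\rho(\gamma,\eta)}\ \right\rceil .$$

This estimator requires no further permutations and no tuning parameter. It satisfies $\lceil\hat m_1/2\rceil\le\tilde m_1\le\hat m_1$.

**Theorem 4.** *Under (2.3), $\mathrm{pr}(\tilde m_1\le m_1)\ge1-\alpha$.*

*Suppose in addition that two-sided Wilcoxon tests are used, with continuous marginals and $n_0,n_1\ge\tau n$. Suppose that, for a fixed $\Delta>0$, every false null component satisfies $|\mathrm{pr}(X_{y=0,k}<X_{y=1,k})-1/2|\ge\Delta$. If $\log(m/m_1)=o(n)$, then $\mathrm{pr}\{\tilde m_1\ge(1-\epsilon)m_1\}\to1$ for every $\epsilon>0$.*

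The correction therefore retains the full asymptotic power considered by Meinshausen & Bühlmann (2005, Theorem 3). It needs neither their weak dependence assumption nor a positive limit for $m_1/m$.

### 2.7 *Comparison with fixed families*

A *fixed family* is a set of nonrandom functions that is totally ordered pointwise. The single-step permutation methods of Blanchard et al. (2017) and Hemerik et al. (2019) choose a calibrated member $G$ of such a family, which yields the bound $\sup_\gamma\{R(\gamma)-G(\gamma)\}$. They avoid the factor two, but can lose more than any constant factor.

**Theorem 5.** *Let $\alpha\le1/8$, $\epsilon>0$ and $m_1\ge1$, and use two-sided Wilcoxon tests. There are two distributions, with the same labels, the same $m$ and $m_1$ false null hypotheses, such that:*

*(i) under both, $\mathrm{pr}(\tilde m_1\ge m_1)\ge1-\epsilon$;*

*(ii) for every fixed family, under at least one of them, the probability that no calibrated member gives a positive bound is at least $1-\alpha-\epsilon$.*

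The family may be chosen with knowledge of both distributions. The theorem does not assert that $\tilde m_1$ is always the better bound, and it does not cover closed testing.

## 3 NUMERICAL EXAMPLE

Table 1 halves the microarray estimates published by Meinshausen & Bühlmann (2005, Table 2). We have not recomputed them, and Theorem 1 applies exactly only if the identity was among the permutations used. In all six cases the halved value still exceeds the number of rejections under family-wise error control.

Table 1: *Published estimates for three gene expression datasets, and their halved values.*

| | Colon, $\alpha=0.05$ | Leukaemia, $\alpha=0.05$ | Breast, $\alpha=0.05$ | Colon, $\alpha=0.01$ | Leukaemia, $\alpha=0.01$ | Breast, $\alpha=0.01$ |
|---|---|---|---|---|---|---|
| Step-down rejections | 64 | 281 | 3 | 36 | 202 | 0 |
| $\hat m_1$ | 286 | 957 | 355 | 245 | 811 | 126 |
| $\lceil\hat m_1/2\rceil$ | 143 | 479 | 178 | 123 | 406 | 63 |

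## APPENDIX

### *Proofs*

We begin with the construction used for Theorems 2 and 5. Let $n=2\nu$, with $\nu\ge10$ even. A *labelling* $\sigma$ gives the value $1$ to $\nu$ individuals, the cases, and $0$ to the controls. There are $M=\binom n\nu$ labellings, and $\bar\sigma=1-\sigma$ denotes the complement.

For a column without ties, let $D$ be the number of control–case pairs in which the control has the larger value. Complementing the labelling replaces $D$ by $\nu^2-D$. At *threshold* $d$, the one-sided test rejects if $D\le d$, and the two-sided test rejects if $\min(D,\nu^2-D)\le d$. Let $\gamma_d$ be the corresponding $p$-value.

For general group sizes, Hoeffding (1963, §5) gives

$$\mathrm{pr}\{|D-E(D)|\ge xn_0n_1\}\le2\exp\{-2\min(n_0,n_1)x^2\}. \tag{A1}$$

In particular, $\gamma_{\nu-2}$ is exponentially small in $n$.

Give each individual an independent *letter* $U$, uniform on $\{1,\ldots,N\}$, and an independent $\xi$, uniform on $(0,1)$. Each linear order $\omega$ of the letters defines a true null component $\mathrm{rank}_\omega(U)+\xi$. We write orders as words, largest letter first.

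The sampled letters are distinct with probability at least $1-n^2/N$. On this event let $T$ be their set, and regard labellings as elements of $\{0,1\}^T$. Given $T$, the true labelling $y$ is uniform on the $M$ labellings.

A *design* is a rational function $w$ on the orders with $\sum_\omega w(\omega)=0$. Its *effect* is

$$f_d(T,\sigma)=\sum_\omega w(\omega)1\{D(\omega|_T,\sigma)\le d\}.$$

An integer design is realized by taking $K+w(\omega)$ copies of the component for $\omega$, where $K\ge\max|w|$. The $K$ copies of all orders contribute a constant $c_d$, independent of $T$ and $\sigma$. The one-sided null count is therefore $c_d+f_d$.

All effects that we realize are invariant under complementation. For these, the two-sided null count is $2c_d+2f_d$ when $d<\nu^2/2$, and

$$f_d=-f_{\nu^2-1-d}. \tag{A2}$$

A *basic function of order $p$* on $T$ is $\chi(\sigma)=\prod_{l=1}^p(\sigma_{a_l}-\sigma_{b_l})$, where the $2p$ letters are distinct elements of $T$.

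**Lemma A1.** *Let $2\le p\le\nu$ and $\binom p2\le d_0\le\nu-2$. There is a rational sequence $\psi$, with $\psi(d)=1\{d=d_0\}$ for $d\le\nu-2$, that has the following property. For every $n$-set $T$ and every basic function $\chi$ of order $p$ on $T$, some design has effect*

$$f_d(T',\sigma)=\psi(d)\chi(\sigma)1\{T'=T\}.$$

*Proof.* Put $h=\nu-p$ and fix $e\in\{0,\ldots,h\}$. List the letters of $T$ not occurring in $\chi$ as $u_1,\ldots,u_{2h}$. Consider the words

$$L_0\,(a_1b_1)\,L_1\,(a_2b_2)\cdots(a_pb_p)\,L_2,$$

followed by the letters outside $T$ in a fixed order. They are generated by the following binary choices:

- each bracket is either kept or reversed;
- each of $u_1,\ldots,u_{h-e}$ goes into $L_0$ or $L_1$;
- each remaining $u_i$ goes into $L_2$ or $L_1$.

Within a block the letters keep their listed order. Give a word a factor $-1$ for each reversed bracket and for each letter in $L_1$. Sum over all choices and all $(2h)!$ listings to obtain a design.

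If $T'\ne T$, some letter of $T$ is absent from $T'$. Changing the choice that concerns this letter reverses the sign and preserves the order on $T'$. The effect on $T'$ is thus zero.

On $T$, the effect changes sign when $\sigma_{a_l}$ and $\sigma_{b_l}$ are exchanged, and it is symmetric in the other $2h$ coordinates. Hence it equals $\psi_e(d)\chi(\sigma)$, with $\psi_e$ independent of $T$ and $\chi$.

To find the first nonzero value of $\psi_e$, let every $a_l$ be a case and every $b_l$ a control. Exactly $h$ of the $u_i$ are then cases. In each word, $b_l$ precedes $a_{l'}$ for $l<l'$. Also, at least $e$ cases among the $u_i$ lie outside $L_0$ and so follow $b_1$. Therefore $D\ge\binom p2+e$.

Equality holds exactly when no bracket is reversed, $L_0$ consists of $h-e$ cases, $L_1$ consists of $e$ cases and $L_2$ consists of $h$ controls. Such words occur, and all have sign $(-1)^e$. Thus $\psi_e$ vanishes below $\binom p2+e$ and is nonzero there. Since $\binom p2+h\ge\nu-1$, triangular elimination gives the required combination of the $\psi_e$. ∎

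The next lemma controls the remaining thresholds.

**Lemma A2.** *Some integer design has effect $\psi^*(d)g_T(\sigma)$, where $\psi^*(d)=0$ for $d\le\nu-2$ and $\psi^*(d)>0$ for $\nu-1\le d<\nu^2/2$. Here $g_T$ is an integer combination of basic functions of order two. Its level sets are the pairs $\{\sigma,\bar\sigma\}$, and it is positive on more than $M/8$ labellings.*

*Proof.* Fix distinct letters $a,b,a',b'$. Take all words that begin with $(ab)$ and continue with any arrangement of the block $(a'b')$ and the other $N-4$ letters. Allow each bracket to be reversed, with a factor $-1$. As in Lemma A1, the effect vanishes unless $T$ contains all four letters, and otherwise has the form $\psi^*(d)(\sigma_a-\sigma_b)(\sigma_{a'}-\sigma_{b'})$.

Put $h=\nu-2$, and let $a,a'$ be cases and $b,b'$ controls. Without reversals, $D$ equals $h+1$ plus the number of inversions in an arrangement of $h$ cases, one block and $h$ controls, ordered as case $<$ block $<$ control. All such arrangements occur equally often. Their inversion generating function is $(1-z)^{-1}(1-z^{2h+1})\binom{2h}h_z$, where $\binom{2h}h_z=\sum_k\kappa_kz^k$ is the Gaussian binomial coefficient (Stanley, 2012, §1.7).

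The two reversals multiply this by $(1-z)^2$, and cumulating over $D\le d$ divides it by $1-z$. For some $C>0$, therefore,

$$\sum_d\psi^*(d)z^d=Cz^{h+1}(1-z^{2h+1})\binom{2h}h_z .$$

Thus $\psi^*$ vanishes up to $\nu-2$, and $\psi^*(h+1+k)=C(\kappa_k-\kappa_{k-2h-1})$.

The range $\nu-1\le d<\nu^2/2$ corresponds to $0\le k\le h^2/2+h$. There $k$ is strictly closer to $h^2/2$ than $k-2h-1$ is. The sequence $\kappa_k$ is positive on $\{0,\ldots,h^2\}$, zero elsewhere and symmetric about $h^2/2$. For $h\ge8$, Pak & Panova (2013, Theorem 1) give $\kappa_0=\kappa_1<\kappa_2<\cdots<\kappa_{h^2/2}$. Hence $\psi^*>0$ on the stated range.

Now add these designs over all quadruples, with distinct powers of three as weights. Each basic function takes values in $\{-1,0,1\}$, so $g_T(\sigma)$ determines the values of all basic functions of order two on $T$. These determine which pairs of letters have different labels, and hence determine $\{\sigma,\bar\sigma\}$.

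Finally, $g_T>0$ whenever its most heavily weighted basic function equals one. The proportion of such labellings is $\nu(\nu-1)/\{2(2\nu-1)(2\nu-3)\}>1/8$. ∎

*Proof of Theorem 2.* Choose an odd prime $s$ with $4/s<\alpha$ and $2^{1-s}<\epsilon/3$. Call the $s$ smallest letters of $T$ *marked*.

The group generated by cyclic shifts and complementation acts freely on the nonconstant patterns in $\{0,1\}^s$. Choose one representative of each orbit. For $j=1,\ldots,s$, let $B_j$ be the set of labellings whose marked pattern is the $j$th shift of a representative or of its complement. These sets are disjoint and closed under complementation. They have a common size $\lambda M$, with $\lambda\le1/s$, and together they omit a proportion at most $2^{1-s}$ of the labellings.

Basic functions span all functions on the labellings, and those of different orders are orthogonal under the uniform law. This goes back to Dunkl (1976); see Filmus & Mossel (2019, Theorem 3.6, Lemma 3.7 and Theorem 3.10).

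The function $1_{B_j}-\lambda$ has mean zero, and by complementation it is orthogonal to all basic functions of odd order. It is also orthogonal to those of order above $s$, since each contains an unmarked pair whose exchange reverses its sign. Being rational-valued, it is thus a rational combination of basic functions of even orders between $2$ and $s$.

Put $d_j=s^2+j$ and take $\nu\ge d_s+2$. Applying Lemma A1 to every $T$ gives a design with $f_{d_j}=1_{B_j}-\lambda$ and $f_d=0$ for all other $d\le\nu-2$. Multiply it by a positive integer that clears its denominators. Let $m_1$ be this integer for the one-sided test, and twice this integer for the two-sided test.

Add a sufficiently large multiple of the design in Lemma A2 that, for every $T$ and $\nu-1\le d<\nu^2/2$,

$$g_T(\sigma')>g_T(\sigma)\quad\Longrightarrow\quad f_d(T,\sigma')>f_d(T,\sigma)+m_1. \tag{A3}$$

The resulting design defines the true null components. The false null components are $m_1$ identical copies of $y+\xi'$, where $\xi'$ is a further independent uniform variable on $(0,1)$.

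Let $A_d$ be the set of labellings under which these components are rejected at threshold $d$. Then $y\in A_d$ and $|A_d|=\gamma_dM$. A control in position $i\le\nu$ from the top precedes at least $\nu-i+1$ cases, and a symmetric statement holds in the lower half. A labelling with $D\le d$ in this column can therefore differ from $y$ only at its $2d$ middle positions.

A marked individual occupies one of the $2d_s$ middle positions with probability at most $2sd_s/n$. Take $n$ large, and then $N$ large. With probability at least $1-\epsilon$, the letters are then distinct and there is a $j^*$ with

$$y\in A_d\subseteq B_{j^*}\quad\text{for all }d\le d_s .$$

We work on this event. Say that $\sigma$ is *flagged* at $d$ if its rejection count exceeds $Q^{1-\lambda}(\gamma_d)$. Equivalently, at most $\lambda M$ labellings have a count at least as large as that of $\sigma$. The possible thresholds are as follows.

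1. If $d\le\nu-2$ is not one of the $d_j$, the count is a constant plus $m_11_{A_d}$. Flagged labellings lie in $A_{\nu-2}$.

2. If $d=d_j$ with $j\ne j^*$, the count is a constant plus $m_11_{B_j\cup A_d}$. More than $\lambda M$ labellings attain its maximum, so none is flagged.

3. If $d=d_{j^*}$, the count is a constant $c$ plus $m_1(1_{B_{j^*}}+1_{A_d})$. The flagged set is $B_{j^*}$, and
$$Q^{1-\lambda}(\gamma_d)=c,\qquad R(\gamma_d)=c+2m_1 .$$

4. If $\nu-1\le d<\nu^2/2$, then (A3) confines flagged labellings to the $\lambda M$ labellings with the largest values of $g_T$. This set is well defined because $\lambda M$ is even.

5. For the one-sided test with $\nu^2/2\le d\le\nu^2-\nu$, equations (A2) and (A3) confine them to the $\lambda M$ labellings with the smallest values of $g_T$.

6. For the one-sided test with $d>\nu^2-\nu$, equation (A2) shows that the count is maximal outside at most one $B_j$ and the complement of $A_d$. The latter has at most $\gamma_{\nu-2}M$ elements, so for large $n$ no labelling is flagged.

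At all other thresholds the count is constant. The proportion of labellings flagged anywhere is thus at most $3\lambda+\gamma_{\nu-2}$, which is below $\alpha$ for large $n$. Hence $\hat\beta\le1-\lambda$, and case 3 gives $\hat m_1\ge2m_1$.

For the last assertion, replace $y+\xi'$ by $-y+\xi'$ and use the one-sided test. Now $\bar y\in A_d\subseteq B_{j^*}$ for $d\le d_s$, and the description of flagged sets is unchanged. In case 3, $R(\gamma_d)=c+m_1$, where $m_1$ still denotes the number of shifted components. Hence $\hat m_1>0$. ∎

**Lemma A3.** *Let $Z_k^\pi$ be the Wilcoxon statistics standardized to have permutation mean zero and variance one, or their absolute values. Let $\hat q$ be the permutation quantile function of any one of their order statistics, and put $\ell_n=(12n/n_0n_1)^{1/2}$. For $0<\beta<\beta'<1$,*

$$\hat q(\beta')-\hat q(\beta)\le2\ell_n+\left\{\frac{6(\beta'-\beta)}{\beta(1-\beta')}\right\}^{1/2}.$$

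*Proof.* Exchanging a case and a control changes each $Z_k^\pi$, and hence the order statistic $Y$, by at most $\ell_n$. Suppose that $a=\hat q(\beta)+\ell_n$ is smaller than $b=\hat q(\beta')-\ell_n$, and let $F$ be $Y$ truncated to $[a,b]$.

The Poincaré inequality for uniform labellings (Diaconis & Shahshahani, 1987; Filmus & Mossel, 2019, Lemma 3.14) states that

$$n\,\mathrm{var}(F)\le\frac12\sum_{i<j}E\{(F-F^{(ij)})^2\},$$

where $F^{(ij)}$ is $F$ evaluated after exchanging labels $i$ and $j$. Only $n_0n_1$ exchanges alter a given labelling. None alters $F$ unless $\hat q(\beta)<Y<\hat q(\beta')$, an event of probability at most $\beta'-\beta$. Therefore

$$\beta(1-\beta')(b-a)^2\le\mathrm{var}(F)\le6(\beta'-\beta).\qquad∎$$

*Proof of Theorem 3.* It suffices to prove the bound along some subsequence of any given sequence of problems with $n\to\infty$. Index thresholds by $t\in\mathbb R$, so that $V^\pi(t)=\#\{k:Z_k^\pi\ge t\}$.

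We first show that the permutation law of $V^\pi(t)/m$ is asymptotically nonrandom. Its $r$th moment is the average, over $k_1,\ldots,k_r$, of

$$\mathrm{pr}_\pi(Z_{k_1}^\pi\ge t,\ldots,Z_{k_r}^\pi\ge t). \tag{A4}$$

The signed statistics have permutation covariance $\hat\Sigma$, the Spearman matrix of these $r$ columns. Let $\Psi(\Sigma)$ be the Gaussian counterpart of (A4). It is continuous on the compact set of correlation matrices.

Rank scores divided by $n$ are bounded. Hence the permutation central limit theorem (Hájek, 1961) and the Cramér–Wold device apply along any sequence of rank configurations for which $\hat\Sigma$ converges. Linear combinations with vanishing variance are handled by Chebyshev's inequality. By compactness, (A4) equals $\Psi(\hat\Sigma)+o(1)$, uniformly over configurations.

Changing one row changes each entry of $\hat\Sigma$ by $O(1/n)$. By the Efron–Stein inequality these entries have variance $O(1/n)$. Thus (A4) differs from $\Psi(E\hat\Sigma)$ by $o(1)$ in mean, uniformly in $k_1,\ldots,k_r$. After a diagonal extraction, the permutation law of $V^\pi(t)/m$ converges weakly in probability to a nonrandom law $\mu_t$, for every rational $t$.

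Choose $0=x_0<x_1<\cdots<x_J<x_{J+1}=1$ with $J\ge1$ and gaps below $\epsilon/2$, such that $x_1,\ldots,x_J$ are not atoms of any $\mu_t$. Put $k_j=\lceil x_jm\rceil$. Let $Y_j^\pi$ be the $k_j$th largest statistic, with permutation quantile function $\hat q_j$. For rational $t$,

$$\mathrm{pr}_\pi(Y_j^\pi\ge t)\to\mu_t([x_j,1])$$

in probability. The laws of $Y_j^\pi$ are tight by Markov's inequality, since each $Z_k^\pi$ has second moment one. They therefore converge in probability to a nonrandom law, with quantile function $q_j$.

Lemma A3, applied at continuity points of $q_j$, shows that $q_j$ is continuous on $(0,1)$. Put $\beta_0=1-\alpha/(2J)$ and fix $\delta>0$. By monotonicity, with probability tending to one,

$$\max_j\ \sup_{1-\alpha\le\beta\le\beta_0}|\hat q_j(\beta)-q_j(\beta)|\le\delta. \tag{A5}$$

From the definition of a quantile,

$$Q^\beta(t)\ge k_j\quad\Longleftrightarrow\quad t\le\hat q_j(\beta). \tag{A6}$$

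Put $\tilde\beta=\min(\hat\beta,\beta_0)$. Then

$$\mathrm{pr}_\pi\{Y_j^\pi>\hat q_j(\tilde\beta)\text{ for some }j\}<\alpha.$$

This follows from (A6) and calibration if $\hat\beta\le\beta_0$, and from Bonferroni's inequality otherwise.

Apply Lemma 1, indexed by the finitely many possible values of $\tilde\beta$, to

$$H^\beta(t)=\min\{k_j-1:\ q_j(\beta)+\delta<t\},$$

where an empty minimum is $m$. On (A5) we have $\beta^*\le\tilde\beta$. Put $a_j=q_j(\beta^*)$. Outside an event of probability at most $\alpha+o(1)$, (A5) holds and fewer than $k_j$ observed null statistics exceed $a_j+\delta$, for every $j$.

The index $\beta^*$ is a permutation-invariant function of the null columns. Conditionally on it, each observed null statistic therefore has its Wilcoxon null law, and lies in $[a_j-\delta,a_j+\delta]$ with probability at most $2\delta+o(1)$. By Markov's inequality, each of these $J$ intervals contains at most $\epsilon m/2$ null statistics, except with probability $4J\delta/\epsilon+o(1)$.

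Exclude these exceptional events and take any $t$. Let $j$ be the first index with $t>\hat q_j(\hat\beta)$, or $J+1$ if there is none. By (A6), $Q^{\hat\beta}(t)\ge x_{j-1}m$.

If $j\le J$, then $t>\hat q_j(\beta^*)\ge a_j-\delta$, so $V(t)\le x_jm+\epsilon m/2$. This last inequality is trivial for $j=J+1$. Hence $V(t)-Q^{\hat\beta}(t)\le\epsilon m$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 4.* By (2.3) and Markov's inequality, $V^\pi(\gamma)-V_0^\pi(\gamma)$ exceeds $m_1\rho(\gamma,\eta)$ with permutation probability at most $\eta$. Therefore

$$Q^\beta(\gamma)\le H^\beta(\gamma):=\inf_{0\le\eta\le1-\beta}\{Q_0^{\beta+\eta}(\gamma)+m_1\rho(\gamma,\eta)\}.$$

This family satisfies the conditions of Lemma 1, and $\beta^*\le\hat\beta$ as in Theorem 1. With probability at least $1-\alpha$ we thus have $V\le H^{\hat\beta}$. On that event, simultaneously in $\gamma$ and $\eta$,

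$$R(\gamma)-Q^{\hat\beta+\eta}(\gamma)\le m_1\{1+\rho(\gamma,\eta)\}.$$

Since $m_1$ is an integer, $\tilde m_1\le m_1$.

The Wilcoxon test has at most $n^2/4$ nontrivial thresholds. Bonferroni's inequality therefore gives, for large $n$ and all data,

$$1-\hat\beta\ge\alpha/n^2. \tag{A7}$$

Take $\eta=\alpha/(2n^2)$ and $\gamma=\eta m_1/(nm)$. Then $\rho(\gamma,\eta)\le1/n$, and Markov's inequality gives

$$Q^{\hat\beta+\eta}(\gamma)\le Q^{1-\eta}(\gamma)\le m\gamma/\eta=m_1/n.$$

Apply (A1) with $x=\Delta/2$, under both the alternative and the null law. With $\zeta_n=2\exp(-\tau n\Delta^2/2)$, each false null $p$-value is at most $\zeta_n$ with probability at least $1-\zeta_n$. Since $\log(1/\gamma)=o(n)$, eventually $\zeta_n\le\gamma$. Hence $R(\gamma)\ge m_1\{1-o_p(1)\}$, which proves the claim. ∎

*Proof of Theorem 5.* Now put $d_1=\nu-3$ and $d_2=\nu-2$. Lemma A1 with $p=2$ and Lemma A2 give, for $i=1,2$, an integer design with effect $\varphi_i(d)g_T$, where

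$$\varphi_i(0)=\varphi_i(d_i)=0,\qquad \varphi_i(d)\ge m_1\quad\text{for all other }d<\nu^2/2.$$

Realize both designs with the same $K$ and $N$, so that $m$ and the $c_d$ agree.

The false null components are $m_1$ copies of $(1-\nu^{-2/3})y+\xi'$. Their observed $D$ has mean $\nu^{2/3}/2$. With probability tending to one, a control lies in the upper half of the overlap of the two supports and a case lies in its lower half. Thus, for large $n$ and then large $N$, with probability at least $1-\epsilon/2$ the letters are distinct and

$$1\le D\le\nu-3. \tag{A8}$$

We work on this event.

Under distribution $i$, the permuted count at $d_i$ equals $2c_{d_i}$ except on an exponentially small proportion $\gamma_{d_i}$ of the labellings. The observed count is $2c_{d_i}+m_1$. By (A7), the choice $\eta=\alpha/(2n^2)$ gives

$$\tilde m_1\ge\lceil m_1/(1+\gamma_{d_i}/\eta)\rceil=m_1$$

for large $n$. This proves (i).

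For a member $G$ of a fixed family, let $G_d$ be its infimum over $[\gamma_d,\gamma_{d+1})$. Let $v_T$ be the $(1-\alpha)$-quantile of $g_T$. By Lemma A2, $v_T\ge1$. If $G$ is calibrated for a sample from distribution $i$, then

$$G_d\ge2c_d+2\varphi_i(d)v_T\quad(d<\nu^2/2). \tag{A9}$$

Call $G$ *low* at $d$ if $G_d<2c_d+m_1$. By (A9), a member calibrated for any sample from distribution 1 is not low at $d_2$, and one calibrated for any sample from distribution 2 is not low at $d_1$.

If a member of the first kind were low at $d_1$ and a member of the second kind were low at $d_2$, the two would cross, contradicting the total order. So there is an $i$ for which no member calibrated for a sample from distribution $i$ is low at $d_i$.

Under that distribution, every calibrated member satisfies $R\le G$ at $d_i$. The same holds at $d=0$, by (A8) and (A9), and at the thresholds where nothing or everything is rejected. At all remaining thresholds it follows from (A9) whenever $g_T(y)\le v_T-1$. Given $T$, this has probability at least $1-\alpha-2/M$, because the level sets of $g_T$ have two elements. Assertion (ii) follows for large $n$. ∎

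## REFERENCES

BLAIN, A., THIRION, B. & NEUVIAL, P. (2022). Notip: Non-parametric true discovery proportion control for brain imaging. *NeuroImage* **260**, 119492.

BLANCHARD, G., NEUVIAL, P. & ROQUAIN, E. (2017). Post hoc inference via joint family-wise error rate control. arXiv:1703.02307. Revised as: Post hoc confidence bounds on false positives using reference families, *Ann. Statist.* **48** (2020), 1281–303.

DIACONIS, P. & SHAHSHAHANI, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* **18**, 208–18.

DUNKL, C. F. (1976). A Krawtchouk polynomial addition theorem and wreath products of symmetric groups. *Indiana Univ. Math. J.* **25**, 335–58.

FILMUS, Y. & MOSSEL, E. (2019). Harmonicity and invariance on slices of the Boolean cube. *Prob. Theory Rel. Fields* **175**, 721–82. Numbering as in arXiv:1507.02713.

GOEMAN, J. J. & SOLARI, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* **26**, 584–97.

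HÁJEK, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32**, 506–23.

HEMERIK, J., SOLARI, A. & GOEMAN, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika* **106**, 635–49.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

MEINSHAUSEN, N. (2006). False discovery control for multiple tests of association under general dependence. *Scand. J. Statist.* **33**, 227–37.

MEINSHAUSEN, N. & BÜHLMANN, P. (2005). Lower bounds for the number of false null hypotheses for multiple testing of associations under general dependence structures. *Biometrika* **92**, 893–907.

PAK, I. & PANOVA, G. (2013). Strict unimodality of $q$-binomial coefficients. *C. R. Math. Acad. Sci. Paris* **351**, 415–8.

STANLEY, R. P. (2012). *Enumerative Combinatorics*, Vol. 1, 2nd ed. Cambridge: Cambridge University Press.
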